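# Barriers to root-n inference for Fisher–Rao causal effects near a shoulder

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects on time-warped trajectories can be defined by comparing Fréchet means under the Fisher–Rao metric. We show that root-$n$ inference for these means can be impossible, even for smooth, fully observed curves in a randomized trial.

We consider outcomes that stay close to a fixed shape, with one shoulder that turns into a small extra peak for part of the population. We assume a density bound and a power law for the size of that peak. For smooth shoulders, such as small bounded random perturbations of a cubic, the weighted sample mean fluctuates by at least order $n^{-6/19}$. Over a small neighborhood of the outcome law, no estimator does uniformly better, and no test detects all effects of smaller order than $n^{-4/11}$. These bounds hold at every law in the model. Both exponents are best possible: we construct a law in the model around which the sample Fréchet mean and a kernel test attain them.

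## 1 Introduction

### 1.1 Background

When the timing of a functional outcome varies between subjects, pointwise averaging blurs the features on which a treatment may act. The elastic framework of Srivastava et al. (2011) removes timing by comparing curves modulo time warps in the Fisher–Rao distance. Raykov et al. (2025) measure a treatment effect by the distance between the Fréchet means of the two potential outcomes. For ordinary $L_2$ means, they and Testa et al. (2025) obtain root-$n$ limit theory. The corresponding theory on the warping quotient is left open.

Existing guarantees on the quotient need further structure. Kurtek et al. (2011) prove consistency when all curves are warped, scaled and shifted copies of one signal. The revised version of Raykov et al. (2025) restricts the mean to a Sobolev ball and derives a rate from an assumed quadratic risk margin. Chabassier et al. (2026) establish existence and identification under assumptions that include a compact family of warps and a unique mean shape. In general metric spaces, parametric rates follow from conditions such as extendible geodesics (Le Gouic et al., 2023). Slower rates occur on spheres at special laws whose Fréchet function has a degenerate Hessian (Eltzner and Huckemann, 2019). Kim et al. (2023) observe that elastic averaging of noisy curves produces spurious peaks.

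We study the simplest way in which the number of peaks can vary across a population. All curves lie near one shape, and one flank carries at most one small dip. The square root of its depth falls in $(0,t]$ with probability of order $t^\beta$, and satisfies a joint density bound (Assumption 1). Smooth shoulders give $\beta=4/3$. Put

$$
r_n=n^{-(4+3\beta)/(12+10\beta)},\qquad s_n=n^{-(4+3\beta)/(10+9\beta)} .
$$

Both rates are slower than $n^{-1/2}$ for every $\beta>0$. At $\beta=4/3$ they equal $n^{-6/19}$ and $n^{-4/11}$. For the unrestricted Fréchet mean we prove three results.

1. At **every** law in the model, the sample mean with weights of order $1/n$ cannot concentrate on a scale smaller than $r_n$ (Theorem 1). In particular, it has no root-$n$ central limit theorem.
2. Over a small fixed neighborhood of every such law, $r_n$ is a lower bound for all estimators and $s_n$ is a lower bound for all tests. If the mean is unique, the quadratic margin condition fails (Theorem 2).
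3. Over the same neighborhood of a specially constructed law, both rates are attained (Theorem 3). They are the exact minimax rates there.

The minimax arguments use the classical methods of Assouad (1983) and Ingster and Suslina (2003). The new ingredient is a deterministic result, Proposition 2, which forces the mean to respond to local changes in the data. It needs neither uniqueness nor differentiability of the mean. Its use of random linear perturbations of an optimization problem is in the spirit of Aizenman and Wehr (1990).

### 1.2 Illustration

Take $Y(s)=(1+\xi_3)s^3+\xi_2s^2+\xi_1s$ on $[-1,1]$, with $\xi$ uniform on a small ball, and allow arbitrary time warps. Suppose that treatment has no effect, so that both arms have this law. By Theorem 1, $\sqrt n$ times the estimated Fisher–Rao effect tends to infinity in probability. A test with a critical value of order $n^{-1/2}$ therefore rejects the true null hypothesis with probability tending to one.

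The exponent has a simple heuristic explanation. Subjects whose dips have depth about $t^2$ are sorted by the mean into groups of probability $p=t^{2+2\beta}$, spaced $h=t^{2+\beta}$ apart along the flank. Each group creates one dip of the mean. The gaps between these dips are estimated with relative error $(np)^{-1/2}$, and the Fisher–Rao distance charges for relative errors. The alternative is to leave these dips unmatched, which costs $\sqrt{ph}$. The two costs agree at $r_n$.

Section 2 introduces the model and Section 3 describes its means. Section 4 proves the lower bounds and Section 5 the matching upper bounds. Section 6 discusses their scope.

## 2 Preliminaries

### 2.1 Amplitudes and causal effects

An absolutely continuous $f:[0,1]\to\mathbb R$ has square-root slope function $q_f=\operatorname{sgn}(\dot f)|\dot f|^{1/2}$. Set

$$
d(f,g)=\inf_\gamma\|q_f-(q_g\circ\gamma)\sqrt{\dot\gamma}\|_2 ,
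$$

where $\gamma$ ranges over absolutely continuous bijections of $[0,1]$ with $\dot\gamma>0$ a.e. Identifying curves at distance zero gives the complete separable space of *amplitudes* (Lahiri et al., 2015; Bruveris, 2016).

The *root height* of a monotone piece is the square root of its absolute increment. Suppose $Y$ has $k$ monotone pieces with root heights $y_l\ge0$, and let $q$ represent an amplitude $m$. Then

$$
d^2(Y,m)=\sum_ly_l^2+\|q\|^2-2S(Y,m),\qquad 
S(Y,m)=\max_{0=t_0\le\dots\le t_k=1}\sum_ly_l\sqrt{M_l}. \tag{1}
$$

Here $M_l$ is the integral over $[t_{l-1},t_l]$ of $q_+^2$ if piece $l$ rises, and of $q_-^2$ if it falls. This is the Cauchy–Schwarz inequality on each piece, as in Lahiri et al. (2015, Lemma 3). Equality is approached by taking $q_Y$ proportional to $q_+$ or $-q_-$ on each interval and squeezing pieces with $M_l=0$ into short intervals.

For a law $Q$, let $\mathcal M(Q)$ be the set of minimizers of $R_Q(m)=E_Q\,d^2(Y,m)$ over all amplitudes. If the potential outcomes $Y^{(0)},Y^{(1)}$ have means $\mu_0,\mu_1$, the causal effect is $\varphi=d(\mu_1,\mu_0)$. Under ignorability and positivity, inverse probability weighting (IPW) estimates each mean by an element of $\mathcal M(Q_n)$, where $Q_n=\sum_{i=1}^n\omega_i\delta_{Y_i}$ is the weighted empirical law of that arm.

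Events involving the existence of a mean with a given property are analytic sets, and we work with completed probability measures. We write $E[f;A]=E[f1_A]$.

### 2.2 Outcomes near a shoulder

Fix a reference curve with finitely many monotone *flanks* of alternating direction and positive height. Distinguish one rising flank and write its height as $x_0^2+z_0^2$, with $x_0,z_0>0$. Fix $\delta>0$, small enough in terms of these data for the appendices to apply, and let

$$
\mathcal K=\{(x,y,z):|x-x_0|\le\delta,\ 0\le y\le\delta,\ |z-z_0|\le\delta\}.
$$

Let $\mathcal A$ be the set of amplitudes of the following form. The distinguished flank rises by $x^2$, falls by $y^2$ and rises by $z^2$, for some $(x,y,z)\in\mathcal K$. Every other flank is monotone, with root height within $\delta$ of its reference value.

**Assumption 1 (Shoulder).** The law $P$ is concentrated on $\mathcal A$, and for some $\beta,C_0>0$:

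1. on $\{y>0\}$, the law of $(x,y,z)$ has a density bounded by $C_0y^{\beta-1}$;
2. $P(0<y\le t)\ge t^\beta/C_0$ for $0<t\le1/C_0$.

The fraction of subjects with a dip may be arbitrarily small. The assumption is preserved under any reweighting of $P$ that is bounded above and away from zero.

**Proposition 1 (Smooth shoulders).** Let $f_\xi(t)$ be smooth in $(\xi,t)\in\mathbb R^k\times[0,1]$. Suppose $f_0$ has nonzero slope at the endpoints, and all its critical points are nondegenerate except one, $t_0$, where $f_0''=0<f_0'''$. Let $t_-<t_0<t_+$ be the ends of that flank. Suppose the gradients at $\xi=0$ of

$$
f_\xi'(t_0),\qquad f_\xi(t_0)-f_\xi(t_-),\qquad f_\xi(t_+)-f_\xi(t_0)
$$

are linearly independent. Let $\xi$ have a bounded density, supported in a sufficiently small ball about $0$ and bounded below near $0$. Then the amplitude of $f_\xi$ satisfies Assumption 1 with $\beta=4/3$.

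*Proof.* The normal form for a cubic critical point (Hörmander, 1990, Theorem 7.5.13) gives $f_\xi=v^3/3-a(\xi)v+b(\xi)$ near $t_0$. Here $v(t,\xi)$ is a smooth local coordinate and $a,b$ are smooth. Let $m_\pm(\xi)$ be the values of $f_\xi$ at the ends of the flank. The independence hypothesis says that $\xi\mapsto(b-m_-,\,a,\,m_+-b)$ is a submersion at $0$. This vector therefore has a bounded density, bounded below near its central value.

The flank is monotone for $a\le0$. For $a>0$,

$$
y^2=\tfrac43a^{3/2},\qquad x^2=b-m_-+y^2/2,\qquad z^2=m_+-b+y^2/2 .
$$

The Jacobian of this change of variables is of order $da/dy\asymp y^{1/3}$. ∎

## 3 Fréchet Means near a Shoulder

A *comb* with parameters $\alpha$ and $(b_j,\phi_j)_j$ is a curve with total rise $\alpha^2$ that makes a dip of depth $b_j^2$ once it has risen by $\alpha^2\cos^2\phi_j$. There may be countably many dips. We take the $\phi_j\in[0,\pi/2]$ distinct and order the dips so that $b_1\ge b_2\ge\dots>0$.

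For a triple in $\mathcal K$ write $\zeta=x+iz=|\zeta|e^{i\theta}$. From now on $S$ refers to the three-piece curve given by this triple. By (1), the means of the distinguished flank maximize $W_Q(m)=2E_QS(\cdot,m)-\|q_m\|^2$.

**Lemma 1 (Reduction to combs).** Every law $Q$ on $\mathcal A$ has a mean. Every mean $\mu$ is a concatenation of flanks. The ordinary flanks are monotone, and their root heights form the vector $a_Q$ of mean root heights. The distinguished flank $\mu^\flat$ is a comb maximizing $W_Q$, with $|\alpha-E_Q|\zeta||\le\delta$, and throughout $\mathcal K$,

$$
S(\cdot,\mu^\flat)=\max\Big\{\alpha|\zeta|,\ \max_j\big[\alpha\operatorname{Re}(\zeta e^{-i\phi_j})+yb_j\big]\Big\}. \tag{2}
$$

For means $\mu,\mu'$ of laws $Q,Q'$ on $\mathcal A$,

$$
d(\mu^\flat,\mu'^\flat)\le d(\mu,\mu')\le d(\mu^\flat,\mu'^\flat)+|a_Q-a_{Q'}|. \tag{3}
$$

*Proof.* See Appendices A and B. ∎

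The *cell* $\Omega_j$ consists of the triples with $y>0$ at which index $j$ attains (2). Put $\pi_j=Q(\Omega_j)$ and $\zeta_j=E_Q[\zeta;\Omega_j]$.

**Lemma 2 (Optimality conditions).** Every mean of $Q$ has the following properties, with $C$ depending only on the reference shape.

(a) The cells partition $\{y>0\}$ up to $Q$-null sets, and

$$
b_j=E_Q[y;\Omega_j],\qquad \phi_j=\arg\zeta_j,\qquad \alpha=E_Q[|\zeta|;y=0]+\sum_j|\zeta_j| .
$$

(b) On $\Omega_j$ we have $|\theta-\phi_j|\le C\sqrt{yb_j}$.

(c) For $j\ne k$ we have $b_jb_k\le C\pi_j(\phi_j-\phi_k)^2$.

(d) If $Q(0<y\le s)\le Ks^\beta$ for all $s$, then $b_j\le C_{K,\beta}\,j^{-\chi}$, where $\chi=(3+2\beta)/(2+\beta)\in(3/2,2)$.

*Proof.* Label each triple measurably by an index $j$ or by "none". By (1), every comb satisfies

$$
W_Q\ge2\alpha E[|\zeta|;\text{none}]+2\sum_jE\big[\alpha\operatorname{Re}(\zeta e^{-i\phi_j})+yb_j;\,j\big]-\alpha^2-\sum_jb_j^2. \tag{4}
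$$

This remains true if some angles coincide and their dips are joined. Equality holds for $\mu^\flat$ with any labelling that selects a maximizer in (2). We always label $\{y=0\}$ by "none".

The parameters of $\mu^\flat$ must therefore maximize the right side of (4). This gives $b_j=E[y;j]$ and $\phi_j=\arg E[\zeta;j]$, and $\alpha$ equals the bracket in

$$
V=\Big(E[|\zeta|;\text{none}]+\sum_j\big|E[\zeta;j]\big|\Big)^2+\sum_jE[y;j]^2 .
$$

The labelling in turn maximizes $V$. Since $b_j=E[y;j]$ however ties are broken, distinct cells overlap in null sets.

Suppose that triples with $y>0$ and label "none" have positive mass. Then there is $s>0$ such that, for every $N$, some subset of them has mass $\pi\ge s/N$, satisfies $y\ge s$, and has angular width at most $1/N$. Giving it a new label increases $V$ by at least $s^2\pi^2-C\pi/N^2$, which is positive for large $N$. This proves (a).

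On $\Omega_j$, (2) gives $\alpha|\zeta|\{1-\cos(\theta-\phi_j)\}\le yb_j$, which proves (b). Merging labels $j$ and $k$ adds $2b_jb_k$ to the second term of $V$ and lowers the bracket by at most $|\zeta_j|\{1-\cos(\phi_j-\phi_k)\}$. This proves (c).

For (d), note that $b_1\le\delta$, and consider the first $N\ge2$ dips. At least $N/4$ of them have another of these dips within angle $2\pi/N$. By (c), each of those satisfies $b_j\le s\pi_j$, where $s=C/(N^2b_N)$. By Markov's inequality, half of the mass of its cell has $y\le2s$. Summing gives $Nb_N/4\le2sK(2s)^\beta$, so $b_N^{2+\beta}\le C_{K,\beta}N^{-3-2\beta}$. ∎

## 4 Lower Bounds for Estimation and Testing

In this section $P$ satisfies Assumption 1. Constants $c,C$ may depend on the constants of the model and on constants already chosen. They never depend on $t$, $n$ or $\epsilon$.

### 4.1 Sensitivity of the mean at one scale

For small $t>0$ put

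$$
h=t^{2+\beta},\qquad p=ht^\beta,\qquad \rho=\sqrt{ph}=t^{(4+3\beta)/2}. \tag{5}
$$

Then $pt=h^\chi$, $pt^2=h^2$, $(pt)^2=h\rho^2$ and $\rho\le h$.

We use the coordinates $u=z/x$ and $w=y/x$. By (2), each cell is defined by a convex set in the $(u,w)$-plane. By Assumption 1 there is $c_0\in(0,1)$ such that the band $c_0t\le w<t$ has $P$-mass at least $ct^\beta$.

Tile this band by half-open rectangles of width $\kappa h$ in $u$, arranged in $1/\kappa$ equal rows. The constant $\kappa$ is chosen below. A *box* is the set of triples in $\mathcal K$ lying over one rectangle. With $N_0=1/(\kappa^2h)$, there are at most $CN_0$ boxes, each of mass at most $C\kappa^2p$. Hence at least $c_1N_0$ boxes are *heavy*, meaning that $P(B)\ge c_1\kappa^2p$. The constant $c_1>0$ does not depend on $\kappa$.

Call a law $Q$ on $\mathcal A$ *$K$-regular* if $Q(0<y\le s)\le Ks^\beta$ for all $s$, and $Q(B)\ge P(B)/K$ for every heavy box. Write $F_B(Q)=E_Q[z;B]$.

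**Proposition 2.** For every $K$ there are $\kappa,\epsilon_0,C$ such that the following holds for small $t$. There is a nonempty set $\mathcal E$ of pairs $e=(B,B')$ of distinct heavy boxes. For each $\epsilon\le\epsilon_0$, amplitude $m$ and $e\in\mathcal E$, there is a set of laws $\mathcal G_e(m)$ with two properties.

**(A)** If $Q$ is $K$-regular and $d(m,\mathcal M(Q))<\epsilon\rho$, then $Q\in\mathcal G_e(m)$ for at least half of the pairs $e$.

**(B)** Consider a family of laws whose triple distributions agree outside $B\cup B'$, have the same $(x,y)$-marginals on $B$ and on $B'$, and have the same value of $F_B+F_{B'}$. On its members in $\mathcal G_e(m)$, the values of $F_B$ lie in a set of Lebesgue measure at most $C\epsilon p\rho h$.

*Proof.* **Step 1: most heavy boxes lie in a single cell.** Let $\mu$ be a mean of a $K$-regular law $Q$. Until $\kappa$ is fixed, constants are independent of it.

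By Lemma 2(b), the part of $\Omega_j$ in the band has width at most $C\sqrt{tb_j}$ in $u$. Let $a$ be small. By Lemma 2(d) and $\sqrt t=h^{1-\chi/2}$, the cells with $j\le a/h$ meet at most

$$
CN_0\sum_{j\le a/h}\big(\sqrt{tb_j}+h\big)\le Ca^{1-\chi/2}N_0
$$

boxes. A heavy box that meets no cell with $j\le1/(ah)$ contributes at least $c\kappa^2pt$ to

$$
\sum_{j>1/(ah)}b_j\le C(ah)^{\chi-1}.
$$

There are thus at most $Ca^{\chi-1}N_0$ such boxes. Fix $a$ so that both counts are below $c_1N_0/400$.

Call the cells with $a/h<j\le1/(ah)$ *middle* cells. They have $b_j\le Cpt$ and width at most $Ch$ in the band. Their total mass is at most

$$
Q(0<y\le t)+t^{-1}\sum_{j>a/h}b_j\le Cp/h .
$$

The middle cells with $\pi_j>K_1p$ therefore meet at most $CN_0/K_1$ boxes. By convexity, the boundary of a middle cell meets at most $C/\kappa$ rectangles, so all these boundaries together meet at most $C\kappa N_0$.

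Choose $K_1$ large and $\kappa$ small. Then at least 99% of the heavy boxes lie entirely in a middle cell with $\pi_j\le K_1p$. Such a cell also has $b_j\ge E_Q[y;B]\ge cpt$.

**Step 2: the pairs.** Order the $N\asymp1/h$ heavy boxes by their $u$-coordinate, and pair the $i$th with the $(i+r)$th. Choose the constant $r$ so large that no middle cell can contain both. The horizontal distances of these pairs sum to at most $Cr$. We can therefore retain a set $\mathcal E$ of at least $N/2$ pairs at distance at most $Ch$. This set does not depend on $Q$.

Say that a mean *resolves* $e=(B,B')$ if there are $j\ne j'$ with $B\subset\Omega_j$ and $B'\subset\Omega_{j'}$, both satisfying

$$
\pi\le C_1p,\qquad pt/C_1\le b\le C_1pt .
$$

For a suitable constant $C_1$, every mean of a $K$-regular law resolves at least 90% of $\mathcal E$.

Put $\lambda_j=\alpha\sin\phi_j$, and for a resolved pair put $D_e=\lambda_j-\lambda_{j'}$. Let $\theta_e$ be the angle at the left edge of $B$. By Lemma 2(b), both $\phi_j$ and $\phi_{j'}$ are within $Ch$ of $\theta_e$. Any interval of length $h$ contains $\theta_e$ for at most $C$ pairs.

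**Step 3: proximity to $m$ restricts the gaps $D_e$.** If no $K$-regular law has a mean within $\epsilon\rho$ of $m$, take every $\mathcal G_e(m)$ empty. Otherwise fix one such mean $\mu'$, and mark its parameters with primes.

Let $J=K_2/h$, with $K_2$ chosen below. Let $\mathcal D_e$ consist of the differences $\lambda'_k-\lambda'_{k'}$ for which $k,k'\le J$ and both angles are within $Ch$ of $\theta_e$. Each index qualifies for at most $C$ pairs. Hence $|\mathcal D_e|\le CK_2^2$ for 90% of the pairs. For the other pairs, redefine $\mathcal D_e$ to be empty.

Now let $\mu$ be any mean of a $K$-regular law with $d(\mu,m)<\epsilon\rho$. By (3), the two combs have representatives $q,q'$ with $\|q-q'\|\le3\epsilon\rho$. Dip $j$ occupies the time interval

$$
T_j=\Big\{s:\int_s^1q_+^2=\lambda_j^2\Big\},
$$

and we define $T'_k$ likewise. Call $j$ *matched* if $T_j$ meets some $T'_k$ with $k\le J$. In that case $|\lambda_j-\lambda'_k|\le3\epsilon\rho$. Also $|\alpha-\alpha'|\le3\epsilon\rho$, so $|\phi_j-\phi'_k|\le Ch$. The unmatched dips satisfy

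$$
\sum b_j^2\le2\|q-q'\|^2+2\sum_{k>J}b_k'^2\le C(\epsilon^2+K_2^{1-2\chi})\rho^2 .
$$

A dip used by a resolved pair has $b_j^2\ge ch\rho^2$ and serves at most $C$ pairs. For large $K_2$ and small $\epsilon_0$, at most 10% of all pairs are resolved using an unmatched dip.

For each remaining resolved pair choose $s\in T_j\cap T'_k$ and $s'\in T_{j'}\cap T'_{k'}$ with $k,k'\le J$. Let $I_e$ be the interval between $s$ and $s'$. These intervals have bounded overlap, because during $I_e$ the remaining rise of $q$ corresponds to an angle within $Ch$ of $\theta_e$. After discarding at most another 10% of the pairs, we thus have

$$
\|q-q'\|_{L_2(I_e)}\le C\epsilon\rho\sqrt h .
$$

Since $\int_{I_e}q_+^2=|\lambda_j^2-\lambda_{j'}^2|\le Ch$, it follows that

$$
\big|(\lambda_j^2-\lambda_{j'}^2)-(\lambda_k'^2-\lambda_{k'}'^2)\big|
=\Big|\int_{I_e}(q_+^2-q_+'^2)\Big|\le C\epsilon\rho h .
$$

The sums $\lambda_j+\lambda_{j'}$ and $\lambda'_k+\lambda'_{k'}$ are bounded below and differ by at most $6\epsilon\rho$. Dividing by them shows that at least 60% of all pairs are resolved and satisfy

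$$
\operatorname{dist}(D_e,\mathcal D_e)\le C\epsilon\rho h. \tag{6}
$$

Define $\mathcal G_e(m)$ to be the set of laws having a mean that resolves $e$ and satisfies (6). This proves (A).

**Step 4: the gaps respond to the data.** Let $Q,\tilde Q$ belong to a family as in (B), with means $\mu,\tilde\mu$ that resolve $e$. Put $\Delta=F_B(\tilde Q)-F_B(Q)$, so that $F_{B'}$ changes by $-\Delta$.

On $B$, formula (2) reads $S=x\alpha\cos\phi_j+yb_j+z\lambda_j$, and similarly on $B'$. Hence

$$
(W_{\tilde Q}-W_Q)(\mu^\flat)=2\Delta D_e,\qquad 
(W_{\tilde Q}-W_Q)(\tilde\mu^\flat)=2\Delta\tilde D_e .
$$

Keep the labelling of $\mu$, with labels $j$ on $B$ and $j'$ on $B'$. Under $\tilde Q$, the integral $\zeta_j$ becomes $\zeta^*=\zeta_j+i\Delta$, and $|\zeta^*|\le Cp$. Moving $\phi_j$ to $\arg\zeta^*$ increases (4) by

$$
2\alpha\{|\zeta^*|-\operatorname{Re}(\zeta^*e^{-i\phi_j})\}
\ge\frac{\alpha\Delta^2\cos^2\phi_j}{|\zeta^*|}\ge\frac{c\Delta^2}{p}.
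$$

Thus $W_{\tilde Q}(\tilde\mu^\flat)\ge W_{\tilde Q}(\mu^\flat)+c\Delta^2/p$. Adding $W_Q(\mu^\flat)\ge W_Q(\tilde\mu^\flat)$ gives $2\Delta(\tilde D_e-D_e)\ge c\Delta^2/p$, and therefore

$$
|\Delta|\le Cp\,|\tilde D_e-D_e| .
$$

Each of the boundedly many elements of $\mathcal D_e$ in (6) thus confines $F_B$ to an interval of length $C\epsilon p\rho h$. This proves (B). ∎

We also need $z$ to vary within a heavy box. Given $(x,y)$ and membership in $B$, the variable $z$ lies in an interval of length at most $Ch$. Call the point *spread* if the joint density integrates to at least $c_2ht^{\beta-1}$ over that interval. The conditional density of $z$ is then at most $C/h$, and its conditional variance is of order $h^2$.

The pairs $(x,y)$ occurring in $B$ cover an area of at most $Ct$. The points of $B$ that are not spread therefore have mass at most $Cc_2p$. We fix $c_2$ so that this is less than half of the threshold $c_1\kappa^2p$.

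### 4.2 Weighted sample means

**Theorem 1 (Fluctuations of the sample mean).** Let $Y_1,\dots,Y_n$ be independent, with laws satisfying Assumption 1 for common $\beta,C_0$. Let the weights $\omega_i\in[1/(C_0n),C_0/n]$ be deterministic and sum to one. For every $\eta>0$ there is $c>0$ such that, for large $n$,

$$
\sup_m\ \mathbb P\{d(m,\mathcal M(Q_n))<c\,r_n\}\le\eta .
$$

*Proof.* Let $P$ be the average of the $n$ laws. It satisfies Assumption 1 with the same constants. Choose $t$ so that $np\rho^2=1$. Then $\rho=r_n$, and

$$
\sigma:=p\rho h=h\sqrt{p/n}.
$$

Couple the observations with independent uniform variables $U_i$ so that $0<y_i\le s$ implies $U_i\le Cs^\beta$. Their empirical distribution function $G_n$ satisfies $\mathbb P\{\sup_uG_n(u)/u\ge a\}=1/a$ for $a\ge1$ (Daniels, 1945). For large $K$, the first regularity condition therefore holds for $Q_n$ with probability at least $1-\eta/3$. Take also $K\ge2C_0$, and apply Proposition 2.

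The quantity $np$ is a positive power of $n$. By Chernoff's bound, with probability tending to one every heavy box $B$ contains between $nP(B)/2$ and $2nP(B)$ observations, of which at least $cnp$ are spread under their own laws. This includes the second regularity condition.

Fix $e=(B,B')$. Condition on all box memberships, all $(x_i,y_i)$, and the $z_i$ outside $B\cup B'$, and suppose the counts are as above. Then $F_B(Q_n)$ and $F_{B'}(Q_n)$ are independent, with variances at most $C\sigma^2$.

If independent variables $Z_i$ have densities at most $L$ and $\sum a_i^2=1$, then $\sum a_iZ_i$ has density at most $\sqrt2L$ (Rudelson and Vershynin, 2015, Theorem 1.2). Applied to the spread observations, this bounds the densities of $F_B$ and $F_{B'}$ by $C/\sigma$.

By Chebyshev's inequality, $F_B+F_{B'}$ lies in a fixed interval of length $\epsilon^{-1/3}\sigma$, except with probability $C\epsilon^{2/3}$. By (B) and Fubini's theorem, the conditional probability that $Q_n\in\mathcal G_e(m)$ is at most

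$$
C\epsilon^{2/3}+C\sigma^{-2}\cdot\epsilon^{-1/3}\sigma\cdot\epsilon\sigma\le C\epsilon^{2/3}.
$$

Property (A) and Markov's inequality now give

$$
\mathbb P\{d(m,\mathcal M(Q_n))<\epsilon\rho\}\le\eta/3+o(1)+C\epsilon^{2/3},
$$

uniformly in $m$. Take $\epsilon$ small. ∎

**Remark (IPW).** Suppose the conditional outcome laws given treatment and covariates satisfy Assumption 1 with common constants. Suppose also that the propensity estimates use only treatments and covariates, and are bounded away from zero and one. After conditioning on the design, Theorem 1 applies to either arm, with $n$ its size. Taking $m$ to be the mean fitted to the other arm gives $\hat\varphi\ge cr_n$ with probability at least $1-\eta$, even when $\varphi=0$.

### 4.3 Arbitrary estimators and tests

Let $\mathcal N(P)$ be the set of probability laws $Q\ll P$ with $|dQ/dP-1|\le y$. These laws agree with $P$ on subjects without a dip, and their relative difference from $P$ vanishes with the size of the dip.

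**Theorem 2 (Local minimax lower bounds).** Let $P$ satisfy Assumption 1 and let $\mu_0\in\mathcal M(P)$. For every $\eta>0$ there is $c>0$ such that (i) and (ii) hold for large $n$.

(i) Every estimator $\hat m$ based on $n$ independent observations satisfies

$$
\sup_{Q\in\mathcal N(P)}Q^n\{d(\hat m,\mathcal M(Q))\ge c\,r_n\}\ge1-\eta .
$$

(ii) Every test $\psi$ satisfies

$$
E_{P^n}\psi+\sup\big\{E_{Q^n}(1-\psi):Q\in\mathcal N(P),\ d(\mu_0,\mathcal M(Q))\ge c\,s_n\big\}\ge1-\eta .
$$

(iii) If $\mu_0$ is the only mean of $P$, then

$$
\liminf_{m\to\mu_0}\frac{R_P(m)-R_P(\mu_0)}{d^2(m,\mu_0)}=0 .
$$

These bounds apply to a randomized trial with treated law $Q$, even if the control law $P$ is known.

*Proof.* For each heavy box put

$$
g_B=1_B\,\frac{z-E_P[z\mid x,y,B]}{Ch},
$$

with $C$ chosen so that $|g_B|\le1$. The spread points give $E_Pg_B^2\asymp p$ and $E_P[zg_B]\asymp ph$. Let the $\xi_B$ be independent and uniform on $[-1,1]$, and define

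$$
\frac{dQ_\xi}{dP}=1+\rho\sum_B\xi_Bg_B .
$$

Since $\rho\le t^2$, these laws belong to $\mathcal N(P)$ for small $t$. They are $K$-regular for a fixed $K$.

Changing $\xi_B$ leaves the $(x,y)$-marginal on $B$ unchanged, and $F_B(Q_\xi)$ is uniform on an interval of length of order $p\rho h$. By (B), for every fixed $m$ and all values of the other coordinates,

$$
\mathbb P_{\xi_B,\xi_{B'}}\{Q_\xi\in\mathcal G_e(m)\}\le C\epsilon. \tag{7}
$$

By (A), it follows that

$$
\mathbb P_\xi\{d(m,\mathcal M(Q_\xi))<\epsilon\rho\}\le C\epsilon. \tag{8}
$$

**Estimation.** Take $np\rho^2=1$. By separability we may assume that $\hat m$ takes countably many values. Draw $\xi$ and then draw the data from $Q_\xi^n$.

Fix $e=(B,B')$, and compare this with the experiment in which $\xi_B$ and $\xi_{B'}$ are replaced by zero when the data are generated. In that experiment $\hat m$ is independent of these two coordinates, so (7) applies with $m=\hat m$. The likelihood ratio between the experiments has second moment at most $(1+Cp\rho^2)^n\le e^C$. The Cauchy–Schwarz inequality gives $\mathbb P\{Q_\xi\in\mathcal G_e(\hat m)\}\le C\sqrt\epsilon$ in the original experiment. Property (A) and a small choice of $\epsilon$ prove (i).

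**Testing.** Let $\xi'$ be an independent copy of $\xi$. The likelihood ratio of the mixture $E_\xi Q_\xi^n$ to $P^n$ has second moment

$$
E\Big(1+\rho^2\sum_B\xi_B\xi'_BE_Pg_B^2\Big)^n
\le\prod_B\cosh\big(n\rho^2E_Pg_B^2\big)
\le\exp\{C(np\rho^2)^2/h\}.
$$

Choose $t$ so that $np\rho^2$ is a sufficiently small constant times $\sqrt h$. Then $\rho\asymp s_n$, and the mixture is within $\eta/2$ of $P^n$ in total variation. Applying (8) with $m=\mu_0$ and $C\epsilon\le\eta/2$ proves (ii).

**Margin.** By (8), for each small $t$ there are $\xi$ and $\mu_t\in\mathcal M(Q_\xi)$ with $d(\mu_t,\mu_0)\ge c\rho$. Since $\|Q_\xi-P\|_{TV}\le C\rho t^\beta$, optimality of $\mu_t$ gives

$$
R_P(\mu_t)-R_P(\mu_0)\le C\rho t^\beta d(\mu_t,\mu_0)\le Ct^\beta d^2(\mu_t,\mu_0).
$$

By Lemma 2(d), the $\mu_t$ are uniformly approximated by bounded families of curves with finitely many pieces. They therefore form a relatively compact set. Every limit point as $t\to0$ minimizes $R_P$, so $\mu_t\to\mu_0$. This proves (iii). ∎

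## 5 Kernel-based Inference at the Optimal Rates

We now construct a law around which the mean is controlled by the expectation of an explicit feature map. One stability inequality then gives both upper bounds.

**Theorem 3 (Both exponents are sharp).** For every $\beta>0$ there is a law $P$ satisfying Assumption 1 such that each $Q\in\mathcal N(P)$ has a unique mean $\mu_Q$. For every $\eta>0$ there is $C$ such that the following hold for large $n$.

(i) For every $Q\in\mathcal N(P)$, with probability at least $1-\eta$, all unweighted sample means of $n$ independent observations from $Q$ lie within $Cr_n$ of $\mu_Q$.

(ii) There is a kernel test, based on $n$ independent observations from each of $Q_0,Q_1\in\mathcal N(P)$, that rejects with probability at most $\eta$ if $Q_0=Q_1$, and with probability at least $1-\eta$ if $d(\mu_{Q_0},\mu_{Q_1})\ge Cs_n$.

*Proof.* We choose $M$ large and then $\tau$ small. Constants in Steps 2–4 depend on neither.

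**Step 1: the law.** For $l\ge1$ put $t_l=\tau^l$, and define $h_l,p_l,\rho_l$ by (5). Choose an interval of moduli and an interval $\Theta$ of angles so that the corresponding values of $\zeta$ lie in the interior of the $(x,z)$-range of $\mathcal K$.

The *sites* of level $l'$ are the points of $Mh_{l'}\mathbb Z\cap\Theta$ whose distance from every site of each level $l<l'$ is at least

$$
h_l\big(\tau^{(l'-l)/4}+t_l^{1/4}\big). \tag{9}
$$

Summing over $l$ shows that (9) removes only a fraction $O(\tau^{1/4})$ of the lattice points.

A site $\vartheta$ of level $l$ carries the *cluster* $B=\{|\theta-\vartheta|\le h_l/M,\ t_l/2\le y\le t_l\}$, with $|\zeta|$ in the chosen interval. Give it mass $p_l$, uniformly in $(|\zeta|,\theta,y)$. Put the remaining mass on $\{y=0\}$, and give the ordinary flanks their reference heights. Level $l$ has mass of order $t_l^\beta$ and density of order $t_l^{\beta-1}$, so Assumption 1 holds.

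Let $Q$ be a law on $\mathcal A$ carried by the clusters and $\{y=0\}$. Write $E_Q[\zeta e^{-i\vartheta};B]=R_B+iI_B$. Call $Q$ *$k$-balanced* if, for every $l\le k$,

- each cluster $B$ of level $l$ satisfies $p_l/2\le Q(B)\le2p_l$ and $|I_B|\le t_l^{1/2}p_lh_l$;
- each interval $H$ with $|H|\ge h_l$ satisfies $Q(\text{level}>l,\ \theta\in H)\le t_l^\beta|H|/M$.

For $Q\in\mathcal N(P)$ we have $|Q(B)-p_l|\le t_lp_l$ and $|I_B|\le Ct_lp_lh_l$, and the last mass is $O(\tau^\beta t_l^\beta|H|)$. Such a law is $k$-balanced for every $k$, with room to spare.

We claim that, for every mean of a $k$-balanced law, each cluster of level $l\le k$ is a cell up to null sets. We argue by induction on $l$.

**Step 2: cells are local.** Suppose $\Omega_j$ has no mass at levels below $l$. By Lemma 2(b), its mass lies within angle $R=C\sqrt{t_lb_j}$ of $\phi_j$. Balance gives

$$
b_j\le t_l\pi_j\le Ct_l(p_l+t_l^\beta R)\le Cp_lt_l+C\sqrt{p_lt_lb_j}.
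$$

Hence $b_j\le Cp_lt_l$ and $R\le Ch_l$. For large $M$, the cell charges at most one cluster of level $l$, and its mass at higher levels is at most $Cp_l/M$.

**Step 3: clusters are not split.** Let $B$ have level $l$ and site $\vartheta$. By induction, Step 2 applies to every cell that charges $B$. Let $b_*$ be the largest $b_j$ among these cells.

Add a dip at $\vartheta$ of size $b=E_Q[y;B]\ge p_lt_l/4$, and give its label to all of $B$. This changes (4) by at least

$$
b^2-2bb_*-C(p_lt_l)^2/M^2 .
$$

Optimality forces $b_*\ge p_lt_l/10$.

Any cell that charges $B$ and has $b_j\ge p_lt_l/20$ satisfies $|\zeta_j|\ge cp_l$. By Step 2 it also satisfies $|\operatorname{Im}(\zeta_je^{-i\vartheta})|\le Cp_lh_l/M$. Therefore

$$
|\phi_j-\vartheta|\le Ch_l/M. \tag{10}
$$

Using the largest dip in (2), every member of $B$ has

$$
S-\alpha|\zeta|\ge yp_lt_l/10-Ch_l^2/M^2\ge yp_lt_l/20 .
$$

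Thus every cell that charges $B$ has $b_j\ge p_lt_l/20$ and satisfies (10). Two such cells would contradict Lemma 2(c) for large $M$. So $B$ lies in a single cell $\Omega_j$, up to a null set.

**Step 4: no other subjects join this cell.** Put $D=|\phi_j-\vartheta|$. By Lemma 2(b) and Step 2, a member of $\Omega_j$ of level $l'>l$ has $|\theta-\phi_j|\le Ch_l\tau^{(l'-l)/2}$. For small $\tau$, (9) then implies

$$
D\ge|\theta-\phi_j|+h_lt_l^{1/4}.
$$

If such members have positive mass, then $D\ge h_lt_l^{1/4}$ and all of them satisfy $|\theta-\vartheta|\le2D$. It follows that

$$
cp_lD\le|\operatorname{Im}(\zeta_je^{-i\vartheta})|\le t_l^{1/2}p_lh_l+Cp_lD/M .
$$

This gives $D\le Ch_lt_l^{1/2}$, a contradiction for small $\tau$. The claim is proved. By Lemma 2(a), each $Q\in\mathcal N(P)$ has a unique mean.

**Step 5: a stability inequality.** From now on constants may depend on $M$ and $\tau$. For a $k$-balanced law, consider the cells other than the clusters of level at most $k$. By Step 2 and balance, they satisfy

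$$
\sum b_j^2\le(\max b_j)\sum b_j\le Cp_kt_k\cdot t_k^{1+\beta}=C\rho_k^2. \tag{11}
$$

Deleting their dips moves the mean by at most $C\rho_k$.

The dip of a cluster of level $l\le k$ lies within $Ch_lt_l^{1/2}$ of its site. By (9), the retained dips occur in the order of their sites. A dip of level $l$ is separated from all the others by at least $cg_l$, where $g_l=h_l\tau^{(k-l)/4}$.

Take two $k$-balanced laws $Q,Q'$ with means $\mu,\mu'$, and let $\Delta$ denote differences between them. Since $\tan(\phi_B-\vartheta)=I_B/R_B$,

$$
|\Delta\phi_B|\le C\varepsilon_B,\qquad \varepsilon_B=(|\Delta I_B|+h_l|\Delta R_B|)/p_l .
$$

Let $a(Y)$ equal $\operatorname{Re}(\zeta e^{-i\vartheta})$ on each cluster of level at most $k$, and $|\zeta|$ elsewhere. Lemma 2(a), Lemma 2(b) and (11) give

$$
\alpha=E_Qa+\sum_B\Big(\sqrt{R_B^2+I_B^2}-R_B\Big)+O(\rho_k^2).
$$

Each summand changes by at most $Cp_lh_l\varepsilon_B$ between the two laws. Hence

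$$
|\Delta\alpha|\le|\Delta Ea|+C\Big(\sum_B\varepsilon_B^2\Big)^{1/2}+C\rho_k^2 .
$$

Match the two truncated combs piece by piece, using $(\sqrt G-\sqrt{G'})^2\le(G-G')^2/G$ for the fractions of total rise between consecutive dips. Their squared distance is at most

$$
C(\Delta\alpha)^2+\sum_B(\Delta b_B)^2+C\sum_B\varepsilon_B^2/g_l .
$$

Define a finite-dimensional feature map $\Psi_k$. Its coordinates are $a(Y)$, the root heights of the ordinary flanks, and, for each cluster $B$ of level $l\le k$, the block

$$
1_B\Big(y,\ \frac{\operatorname{Im}(\zeta e^{-i\vartheta})}{p_l\sqrt{g_l}},\ \frac{h_l\operatorname{Re}(\zeta e^{-i\vartheta})}{p_l\sqrt{g_l}}\Big).
$$

Together with (3), the preceding bounds give

$$
d(\mu,\mu')\le C\|E_Q\Psi_k-E_{Q'}\Psi_k\|+C\rho_k. \tag{12}
$$

Under $Q\in\mathcal N(P)$, a block of level $l$ has second moment at most

$$
Ct_l^2/g_l=Ct_k^{-\beta}\tau^{(k-l)(\beta-1/4)} .
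$$

There are at most $C/h_l$ such blocks. Different blocks have disjoint supports, and the other coordinates are bounded. Summing the resulting geometric series, the covariance $\Sigma$ of $\Psi_k$ satisfies

$$
\operatorname{tr}\Sigma\le C/p_k,\qquad \|\Sigma\|_{HS}\le C\sqrt{h_k}/p_k. \tag{13}
$$

**Step 6: estimation.** Choose $k$ with $np_k\rho_k^2\asymp1$, so that $\rho_k\asymp r_n$. To show that the empirical law is $k$-balanced, it suffices to check the clusters and a grid of intervals of length $h_l$ for each $l\le k$. This involves polynomially many conditions.

By Bernstein's inequality, each fails with probability at most $2\exp(-cnp_kt_k)$. The exponent grows as a positive power of $n$. The empirical law is therefore $k$-balanced with probability tending to one, uniformly over $\mathcal N(P)$. By (13),

$$
E\|E_{Q_n}\Psi_k-E_Q\Psi_k\|^2\le C/(np_k)\le C\rho_k^2 .
$$

Inequality (12) and Markov's inequality prove (i).

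**Step 7: testing.** Choose instead $k$ with $np_k\rho_k^2\asymp\sqrt{h_k}$, so that $\rho_k\asymp s_n$. Put $Z_i=\Psi_k(Y_{1,i})-\Psi_k(Y_{0,i})$ and

$$
U=\frac1{n(n-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle .
$$

This is the two-sample statistic of Gretton et al. (2012) for the warp-invariant kernel $\langle\Psi_k(\cdot),\Psi_k(\cdot)\rangle$. With $v=\|EZ_1\|$, we have $EU=v^2$. The variance formula for a U-statistic and (13) give

$$
\operatorname{Var}U\le C(\rho_k^2v^2+\rho_k^4).
$$

Reject when $U$ exceeds a sufficiently large multiple of $\rho_k^2$. Under the null hypothesis $v=0$. Under the alternative, (12) makes $v/\rho_k$ as large as required once the constant in (ii) is large. Chebyshev's inequality proves (ii). ∎

## 6 Discussion

If no subject has a dip, Lemmas 1 and 2 identify the Fisher–Rao mean with a vector of averaged root heights, and root-$n$ estimation follows. An arbitrarily small subpopulation satisfying Assumption 1 changes the rate. This happens without confounding, measurement error or discretization, so better propensity or outcome models cannot remove the obstruction. Theorem 2 also applies to smoothed and Sobolev-restricted estimators whenever their target is the unrestricted mean. A restricted mean is a different estimand, to which our bounds do not apply.

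The results have three limitations. First, they concern one shoulder and small bounded variation, so Gaussian perturbations are not covered. Second, Theorem 3 uses a specially constructed law with a discontinuous density. It shows that the exponents cannot be improved under Assumption 1, but particular laws may be harder. Third, the bound on the scalar effect concerns the neighborhood of no effect. Whether a fixed nonzero effect can be estimated at the root-$n$ rate in this model remains open.

## Appendix A: The distinguished flank

In both appendices, constants depend only on the reference shape and not on $\delta$.

**Step 1: relaxation.** Describe a candidate $q$ by $\alpha=\|q_+\|$ and by the image $\nu$ of $q_-^2\,dt$ under the map $t\mapsto\int_0^tq_+^2$. Thus $\nu$ is a measure on $[0,\alpha^2]$. Formula (1) becomes

$$
S=\alpha|\zeta|+\max_I\{y\sqrt{\nu(I)}-\Lambda(I)\},
$$

where $I=[s,s']\subset[0,\alpha^2]$ and

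$$
\begin{aligned}
\Lambda(I)&=\alpha|\zeta|-x\sqrt s-z\sqrt{\alpha^2-s'}\\
&=\frac{|\zeta|}{2\alpha}\Big[(\sqrt s-\alpha\cos\theta)^2+(\sqrt{\alpha^2-s'}-\alpha\sin\theta)^2+s'-s\Big].
\end{aligned}
$$

We maximize $W_Q=2E_QS-\alpha^2-|\nu|$ over all $\alpha$ and all finite measures $\nu$. The supremum is at least $(E|\zeta|)^2$, while

$$
W_Q\le(E|\zeta|)^2-(\alpha-E|\zeta|)^2+2\delta\sqrt{|\nu|}-|\nu| .
$$

We may therefore assume $|\alpha-E|\zeta||\le\delta$ and $|\nu|\le4\delta^2$. After rescaling $\nu$ to $[0,1]$, this set is weakly compact. The mass of a closed interval is jointly upper semicontinuous in the measure and the endpoints, so a maximizer exists. Fix any maximizer.

An optimal interval $I$ satisfies $\Lambda(I)\le y\sqrt{\nu(I)}\le2\delta^2$, so it lies within $C\delta$ of $x_0^2$. The two expressions for $\Lambda$ give two facts.

- Shortening $I$ by a length $a$ lowers $\Lambda$ by at least $ca$.
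- If $v$ is within $a$ of the left endpoint of $I$, then $\Lambda(\{v\})\le\Lambda(I)+0.1\,y\sqrt{\nu(I)}+Ca^2$.

The second follows from $\sqrt{\Lambda(\{v\})}\le\sqrt{\Lambda(I)}+Ca$.

Select an optimal interval measurably for each triple. Deleting the mass of a Borel set $T$ cannot increase $W_Q$. Hence

$$
E_Q[y;I\cap T\ne\emptyset]\ge\tfrac12\sqrt{\nu(T)}. \tag{14}
$$

**Step 2: optimal intervals are points.** Let $\ell$ be the supremum of the lengths of optimal intervals, over all triples in $\mathcal K$. Suppose $\ell>0$, and take an optimal interval $I_0$ of length at least $\ell/2$. Removing an outer third of $I_0$ does not improve it. Each outer third therefore has mass at least $m_0=c\ell^2/\delta^2$.

Let $N_i$ be the closed $i\ell$-neighborhood of $I_0$. Take the least even $i\ge0$ with $\nu(N_{i+2})\le\frac54\nu(N_i)$, and let $v$ be a median of $\nu$ restricted to $N_i$. There is a set $T\subset N_i$ with

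$$
\operatorname{dist}(v,T)\ge\ell/12,\qquad \nu(T)\ge c(5/4)^{i/2}m_0 .
$$

For $i\le2$, take one of the outer thirds of $I_0$. For $i\ge4$, take one of $N_{i-4}$ and $N_i\setminus N_{i-2}$.

Move all the mass of $N_{i+1}$ to $v$, and replace each selected interval that meets $N_{i+1}$ by $\{v\}$. There are three cases.

- If $I$ misses $N_{i+1}$, its value is unchanged.
- If $v\in I$, then $I\subset N_{i+1}$, and the gain is at least $c|I|$.
- Otherwise $I\subset N_{i+2}$ lies on one side of $v$, so $\nu(I)\le\frac34\nu(N_i)$. Since $1.1\sqrt{3/4}<1$, the gain is at least $cy\sqrt{m_0}-C(i+1)^2\ell^2$.

In every case the gain is at least

$$
c\,\frac{y\ell}{\delta}\,1\{I\cap T\ne\emptyset\}-C(i+1)^2\ell^2 .
$$

By (14), $W_Q$ increases by at least $\ell^2\{c(5/4)^{i/4}\delta^{-2}-C(i+1)^2\}$. For small $\delta$ this is positive for every $i$, a contradiction.

All optimal intervals are therefore points. Deleting the nonatomic part of $\nu$ then leaves $S$ unchanged, so that part is zero. The maximizer is a comb, and (2) holds. Since a comb is an absolutely continuous curve, the relaxed and original problems have the same maximizers. All dips lie within $C\delta$ of rise $x_0^2$.

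## Appendix B: Separating the flanks

The set $\mathcal A$ has diameter at most $C\delta$. A candidate $m$ with $R_Q(m)\le\inf R_Q+\delta^2$ is thus within $C\delta$ of every member of $\mathcal A$. For an optimal partition, (1) reads

$$
d^2(Y,m)=\sum_l(y_l-\sqrt{M_l})^2+\Big(\|q\|^2-\sum_lM_l\Big).
$$

Measured by arc length along $m$, every cut is therefore within $C\delta$ of its reference position. Choose disjoint windows around the turning points of the reference curve. For small $\delta$, each window contains the corresponding cut in its interior and contains no other cut.

In a window around a peak, rearrange $m$ so that all its rise precedes all its fall, and cut every $Y$ at the new peak. Do the reverse at troughs. This preserves $\|q\|$ and decreases no $M_l$. It strictly increases $S(Y,m)$ unless $m$ already had this form and $Y$ was cut at those turning points.

Hence $R_Q(m)$ is at least the sum of the minimal risks of the separate flanks. Concatenating their means attains this sum. The equality case shows that every mean is such a concatenation. For an ordinary flank, (1) shows that the mean is monotone with the average root height. Appendix A treats the distinguished flank.

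The upper bound in (3) follows by matching flank with flank. For the lower bound, take representatives $q,q'$ whose distance is arbitrarily close to $d(\mu,\mu')\le C\delta$. Their arc-length functions differ by at most $C\delta$.

Both combs begin and end with rises of height at least $c$, and any adjacent flank is a fall of height at least $c$. There are thus times $\sigma_1<\sigma_2<\sigma_3<\sigma_4$ at which both curves are, respectively, in the preceding fall, the initial rise, the final rise and the following fall. Use $\sigma_1=0$ or $\sigma_4=1$ if an adjacent flank is absent.

Replace both functions by zero outside $[\sigma_1,\sigma_4]$, and by their positive parts on $[\sigma_1,\sigma_2]\cup[\sigma_3,\sigma_4]$. This does not increase their $L_2$ distance, and it produces representatives of $\mu^\flat$ and $\mu'^\flat$. This completes the proof of Lemma 1. ∎
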